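# Estimation of multiple mean vectors from small bags: limits beyond the Gaussian setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard, Fermanian and Marienwald showed that each of $B$ high-dimensional means can be estimated almost as well as if its neighbours were known. For bounded data, their results need a large number $N$ of points per task. We show that a condition on $N$ is unavoidable, although Gaussian data need none. For every fixed $N$, we construct bounded isotropic tasks in dimension $d$ with $\log B=O(\log^N d)$ on which every estimator has relative risk at least $1/4$, while the oracle's relative risk tends to zero. The example extends to Gaussian kernel mean embeddings. For $N=2$ it is optimal up to a factor $\log\log d$ in $\log B$: two points suffice to match the oracle whenever $\log B=o(\log^2d/\log\log d)$. Finally, $N\gtrsim\log B$ is necessary and sufficient for the Gaussian oracle inequality to extend to all distributions with finite variance.

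## 1. Introduction

We consider $B$ distributions $\mathbb P_1,\dots,\mathbb P_B$ on a separable Hilbert space, called *tasks*. Their means $\mu_1,\dots,\mu_B$ are to be estimated from independent samples, called *bags*:
$$X_1^{(k)},\dots,X_N^{(k)}\ \overset{\text{i.i.d.}}{\sim}\ \mathbb P_k,\qquad k=1,\dots,B. \tag{1}$$
An oracle that knows which means are close can pool the corresponding bags. Blanchard, Fermanian and Marienwald (2024), abbreviated BFM below, showed that the oracle's risk can be approached from the data alone when the effective dimension $d$ is large compared with a power of $\log B$. They call this property *oracle-consistency*.

Their guarantees also constrain the bag size. For Gaussian data, their $Q$-aggregation estimator has a remainder of essentially $\sqrt{\log B/d}$ once $N\gtrsim\log B$. For bounded data, which cover their application to kernel mean embeddings, it requires $N\gtrsim\log^2B$, and the remainder in their bound is at least of order $\log B/\sqrt N$. In the Gaussian case the constraint can be removed (Remark 1). This raises three questions about the bounded case:

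(a) Is a large dimension enough for oracle-consistency when the bags are small?

(b) If not, how many tasks can be handled with bags of fixed size?

(c) Which bag size restores the Gaussian remainder?

The answer to (a) is negative. For fixed $N$, oracle-consistency fails already at $\log B\asymp\log^Nd$ (Theorem 1). Gaussian tasks with the same means and covariances allow any $\log B=o(d)$. The failure persists when the laws of all other tasks are known and many of them equal the target's law.

For (b), two points per bag allow $\log B=o(\log^2d/\log\log d)$ (Theorem 2). The critical number of tasks is therefore superpolynomial and at most quasi-polynomial in $d$ for every fixed $N\ge2$. For $N=2$ it satisfies $\log B=(\log d)^{2+o(1)}$.

For (c), a second moment suffices for an oracle inequality in which $\log B$ is replaced by $N(B^{1/N}-1)$, and a term of this form is necessary (Theorems 3 and 4).

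**Relation to previous work.** The lower bounds of BFM concern Gaussian tasks with known neighbours, and they involve the bag sizes only through the variances of the empirical means. To our knowledge, no lower bound on the bag size was known for this problem, and no oracle-consistency result for bounded bags of fixed size. Our main tools come from the theory of codes and expander graphs. Section 7 gives their sources and a fuller comparison.

Section 2 fixes the setting. Sections 3, 4 and 5 treat the three questions, and Section 6 covers kernel mean embeddings. All proofs are in the Supplemental.

## 2. Setting and notation

### 2.1 Loss and risk

The target is task 1, and $B\ge2$. The risk of an estimator of $\mu_k$ is $R_k(\hat\mu)=\mathbb E\|\hat\mu-\mu_k\|^2$. We write $\Sigma_k$ for the covariance of $\mathbb P_k$ and $Y_k$ for the empirical mean of bag $k$. The risk of $Y_k$ is $s_k^2=\operatorname{tr}\Sigma_k/N$, and $R_k/s_k^2$ is called the *relative risk*. The effective dimension is $d_k^{\mathrm e}=\operatorname{tr}\Sigma_k/\|\Sigma_k\|_\infty$, where $\|\cdot\|_\infty$ is the operator norm. The letters $c,C$ denote positive absolute constants.

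### 2.2 Aggregation and oracles

For $\omega$ in the simplex $\mathcal S_B$, put $\hat\mu_\omega=\sum_k\omega_kY_k$ and $R_1(\omega)=R_1(\hat\mu_\omega)$. We use three benchmarks.

- The *pooling oracle* averages the bags that have the same law as the target.
- The *neighbour oracle* of BFM knows the set $V_\tau=\{k:\|\mu_k-\mu_1\|^2\le\tau s_1^2\}$.
- The *convex oracle* has risk $\min_{\omega\in\mathcal S_B}R_1(\omega)$.

For equal covariances, BFM (Section 3.1) show that, with $\nu=1/|V_\tau|$, there are weights $\omega^*$ supported on $V_\tau$ such that
$$\frac{R_1(\omega^*)}{s_1^2}\le\mathcal B(\tau,\nu):=\frac{\tau(1-\nu)+\nu}{1+\tau(1-\nu)},\qquad 1-\omega_1^*=\frac{1-\nu}{1+\tau(1-\nu)}. \tag{2}$$
After optimising over $\tau>0$, each benchmark in the list is at least as demanding as the previous one. Theorem 1 is a lower bound against the first, and Theorem 2 is an upper bound against the last.

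### 2.3 Distributional assumptions

Let $\mathcal P(d,B)$ be the class of families of $B$ tasks supported in the unit ball of $\ell_2$, with $\operatorname{tr}\Sigma_1\ge1/4$ and $d_1^{\mathrm e}\ge d$. Up to scaling, this is the bounded setting of BFM with their constant $\phi_1$, the squared radius divided by $\operatorname{tr}\Sigma_1$, at most 4. The minimax excess relative risk is
$$\mathcal E_N(d,B)=\inf_{\hat\mu_1}\ \sup_{\mathcal P(d,B)}\ \frac{R_1(\hat\mu_1)-\min_\omega R_1(\omega)}{s_1^2}.$$
The infimum is over all estimators, not only convex combinations of the $Y_k$.

## 3. A lower bound from polynomial codes

### 3.1 Construction

Let $q\ge2$ be a power of two, let $n\ge2$, and index the coordinates of $\mathbb R^d$, $d=q^n$, by $\mathbb F_q^n$. Fix a map $\chi:\mathbb F_q\to\{-1,1\}$ that takes each value $q/2$ times. Let $\mathcal F$ be the space of polynomials over $\mathbb F_q$ in $n$ variables of degree at most $N$. Its cardinality is
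$$J=q^{\binom{n+N}{N}}.$$
For $f\in\mathcal F$, put $\theta_f(x)=\chi(f(x))$. Let $P_f$ be the law of the vector
$$X(x)=\gamma\,q\,\theta_f(x)\,\mathbf 1\{x\in H\},\qquad x\in\mathbb F_q^n. \tag{3}$$
Here $H$ is a uniformly random affine hyperplane, and $\gamma=1\pm\sqrt{(q-1)/(d-q)}$ with an independent fair sign. The factor $\gamma$ serves only to make the covariance exactly isotropic.

**Theorem 1.** *Each $P_f$ has mean $\theta_f$ and covariance $\sigma^2I_d$, where $\sigma^2=d(q-1)/(d-q)$, and satisfies $\|X\|^2\le4\sigma^2d$. Put*
$$\rho=\frac Nq\Big(1-\frac1q\Big)^N,$$
*so that $\rho\ge1/4$ when $N\le q\le2N$. For every $B$ the following hold.*

*(i) There are fixed tasks $\mathbb P_2,\dots,\mathbb P_B\in\{P_f\}$ such that the pooling oracle has relative risk at most $J/B$ for every $\mathbb P_1\in\{P_f\}$, whereas*
$$\inf_{\hat\mu_1}\ \max_{\mathbb P_1\in\{P_f\}}\frac{R_1(\hat\mu_1)}{s_1^2}\ge\rho .$$

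*(ii) For every choice of $B$ tasks in $\{P_f\}$, the relative risk of the pooling oracle averaged over the tasks is at most $J/B$, whereas*
$$\inf_{\hat\mu_1,\dots,\hat\mu_B}\ \max_{\mathbb P_1,\dots,\mathbb P_B\in\{P_f\}}\ \frac1B\sum_{k=1}^B\frac{R_k(\hat\mu_k)}{s_k^2}\ge\rho .$$

A random hyperplane selects coordinates almost pairwise independently, so the noise has full effective dimension. However, the union of $N$ hyperplanes is the zero set of a polynomial of degree $N$. A bag therefore cannot determine the value of $f$ at any point that it has not seen.

### 3.2 Discussion

**Corollary 1.**

*(i) If $d\ge4N^2$ and $\log_2B\ge(2\log_2d)^N+5$, then $\mathcal E_N(d,B)\ge1/5$.*

*(ii) Along a sequence with $d\to\infty$, $\log B=d^{o(1)}$ and $N\ge\log d/\log\log d$, it holds that $\mathcal E_N(d,B)\ge1/5$.*

*(iii) The same holds along a sequence with $\log B=o(d)$ and $N\ge d^{1/\log\log d}$.*

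If each $P_f$ is replaced by $\mathcal N(\theta_f,\sigma^2I_d)$, Remark 1 below gives an estimator with relative risk at most $J/B+C\sqrt{\log B/d}$. The obstruction is thus invisible in the first two moments. It does not come from unknown or unequal covariances, nor from large norms.

By (i), a remainder of the form $\operatorname{polylog}(B)/d^{a}$ is impossible for bounded bags of fixed size, for any $a>0$. By (iii), the Gaussian condition $\log B=o(d)$ remains insufficient for bags of almost polynomial size in $d$. This may be compared with the hypothesis, in BFM's bounded setting, that $N$ is at least a power of the effective dimension. Theorem 1(ii) shows that averaging the risk over the tasks does not help.

## 4. A converse from two points

For fixed $N$, a union bound based on second moments handles only polynomially many tasks (see Section 5). One might therefore expect a counterexample with $B$ polynomial in $d$. The next result excludes this as soon as $N\ge2$.

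**Theorem 2.** *Let $N\ge2$, $d\ge2$, $t\ge1$ and $B\le d^t$. There are data-dependent weights $\hat\omega\in\mathcal S_B$ such that, for all tasks supported in the unit ball with $\|\Sigma_1\|_\infty\le1/d$,*
$$R_1(\hat\mu_{\hat\omega})\le\min_{\omega\in\mathcal S_B}R_1(\omega)+50\,d^{-1/(44\,t\log 4t)} .$$

Combining this with Theorem 1 gives nearly matching bounds.

**Corollary 2.** *For fixed $N\ge2$, $\mathcal E_N(d,B)\to0$ whenever $d\to\infty$ and $\log B=o(\log^2d/\log\log d)$. Moreover, if $B=d^t$ with $12\le t\le6\log_2d$, then*
$$\tfrac15\,d^{-12/t}\ \le\ \mathcal E_2(d,B)\ \le\ 400\,d^{-1/(44\,t\log4t)} .$$

For $N=2$, the transition thus occurs at $\log B=\log^2d$, up to a factor $O(\log\log d)$. Below it, the Gaussian rate is already lost. With $d^t$ tasks the best exponent of $d$ is of order $1/t$, up to a factor $\log t$, instead of $1/2$.

The proof of Theorem 2 uses a minimax theorem and does not provide an efficient algorithm. It reduces the excess risk to the correlation between the noise and one of $B$ vectors, selected from the data. After a change of measure, the selected vector interacts with the first observation only through a subspace of small dimension. The second observation controls that subspace.

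## 5. $Q$-aggregation under finite variance

We now ask for the smallest $u$ such that some estimator satisfies, whenever $d_1^{\mathrm e}\ge d$,
$$R_1(\hat\mu_1)\le\min_{\omega\in\mathcal S_B}\Big\{R_1(\omega)+\sqrt{\frac ud}\,\operatorname{pen}(\omega)\Big\},\qquad \operatorname{pen}(\omega)=s_1^2+\sum_{k\ge2}\omega_k\big(\|\mu_k-\mu_1\|^2+s_k^2\big). \tag{4}$$
This is a version of the oracle inequality in BFM (Section 4.1), with a quadratic penalty. For equal covariances, (2) gives $\operatorname{pen}(\omega^*)\le3s_1^2$. Then (4) bounds the relative risk by $\inf_\tau\mathcal B(\tau,1/|V_\tau|)+3\sqrt{u/d}$.

The answer involves
$$\ell_N(x)=N(x^{1/N}-1),$$
which decreases to $\log x$ as $N\to\infty$.

### 5.1 Upper bound

Let $N\ge3$ and put
$$b=\min\{N,\max(3,\lceil\log B\rceil)\},\qquad\beta=B^{1/b},\qquad r=\lceil b/(4\beta)\rceil,\qquad\varepsilon=\sqrt{b\beta/d}.$$
Split the target bag into $b$ blocks whose sizes differ by at most one, with means $\bar X_1,\dots,\bar X_b$. For each $j$, split the points outside block $j$ into two parts in the same way, with means $A_j$ and $A_j'$. For $k\ge2$, let $\hat D_k$ be the $r$-th largest of the numbers
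$$\hat D_{k,j}=\|Y_k-\bar X_j\|^2-\langle\bar X_j-A_j,\bar X_j-A_j'\rangle,\qquad j=1,\dots,b.$$
Let $\hat D_1=\sum_i\|X_i^{(1)}-Y_1\|^2/(N(N-1))$. If $\varepsilon>1/2$, the estimator is $Y_1$. Otherwise it is $\hat\mu_{\hat\omega}$, where $\hat\omega$ minimises over $\mathcal S_B$ the convex quadratic function
$$\hat F(\omega)=\sum_k\omega_k\hat D_k-(1-\varepsilon)\sum_k\omega_k\|Y_k-\hat\mu_\omega\|^2. \tag{5}$$

**Theorem 3.** *For all square-integrable tasks with $d_1^{\mathrm e}\ge d$, this estimator satisfies (4) with $u=C\ell_N(B)$.*

For $N\gtrsim\log B$ this is the Gaussian remainder, with no boundedness assumption and no relation between $N$ and $d$. Unlike BFM's estimator, this one takes a lower bound $d$ on the effective dimension as an input.

**Remark 1.** For Gaussian tasks, (4) holds with $u=C\log B$ for every $N\ge2$, and also for $N=1$ if $s_1^2$ is known. Bounds of this kind are classical in aggregation. A short proof is included in Supplemental C for comparison.

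### 5.2 Lower bound

**Theorem 4.** *Let $d,B,N$ be integers with $8\sqrt d\le B\le d$ and $1\le N\le B/4$. For every estimator there is a family in $\mathcal P(d,B)$ for which some $\omega$ has $R_1(\omega)=0$ and $\operatorname{pen}(\omega)\le2s_1^2$, while*
$$\frac{R_1(\hat\mu_1)}{s_1^2}\ge\frac1{30}\sqrt{\frac{\ell_N\big(B/(3\sqrt d)\big)}{d}} .$$

Take $B=d$ and $3\le N\le B/4$. The optimal $u$ in (4) then satisfies
$$c\,\ell_N(\sqrt B/3)\le u\le C\,\ell_N(B),$$
both over bounded tasks and over tasks with finite variance. In particular, $u=O(\log B)$ is possible if and only if $N\gtrsim\log B$. BFM's requirement $N\gtrsim\log^2B$ can therefore be lowered to $\log B$, and no further without enlarging the remainder.

## 6. Application: kernel mean embeddings

The covariance of a kernel feature vector is tied to its mean, so a lower bound for general bounded vectors need not apply to embeddings. The construction of Section 3 nevertheless carries over.

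Let $\tilde P_f$ be the law of $\theta_f\mathbf 1_H\in\{-1,0,1\}^d$. Use the Gaussian kernel $\exp(-\|z-z'\|^2/(2h^2))$ with $h^2=d/q$, which is the squared norm of every observation. Means, covariances and risks now refer to the reproducing kernel Hilbert space.

**Corollary 3.** *The embedded tasks lie in the unit ball, and their covariances have a common spectrum, with $\operatorname{tr}\Sigma_k\ge1/4$ and $d_k^{\mathrm e}\ge d-1$. Statements (i) and (ii) of Theorem 1 hold for them with $\rho/e$ in place of $\rho$.*

## 7. Relation and comparison to previous work

### 7.1 Multitask learning and aggregation

The closest works are BFM and its precursor, Marienwald, Fermanian and Blanchard (2021). Our examples violate their assumptions on the bag size and so contradict none of their theorems.

Hanneke and Kpotufe (2022) proved that adaptation can fail in multitask classification when there are many tasks with few samples each. Chakraborty and Maity (2026) study the cost of adaptation in multi-source parameter estimation with sub-Gaussian local estimators. The effect found here disappears for Gaussian data and persists as $d\to\infty$.

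Gaussian rates for convex aggregation are given by Tsybakov (2003); see also Bellec (2018). Criterion (5) is a $Q$-aggregation criterion in the sense of Dai, Rigollet and Zhang (2012), with distances estimated by a variant of the median of means. Devroye et al. (2016) showed that, under finite variance, sub-Gaussian confidence bounds fail at error probabilities much smaller than $e^{-N}$. Aden-Ali et al. (2026) find a non-Gaussian small-sample regime for mean estimation in $\ell_p$ norms. Theorem 4 is a related effect for the expected Euclidean risk of aggregation.

### 7.2 Codes and spectral graph theory

The space $\mathcal F$ is a Reed–Muller code. Moving within it by a product of affine functions is the idea behind the *short code* graph of Barak et al. (2015). In our example this move arises as the ambiguity left by $N$ observations. Elder (2016) used linear codes to build priors with persistent posterior uncertainty in adaptive data analysis.

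Lemma 1 in the Supplemental follows an idea of Arora, Barak and Steurer (2015): pass to a part of a graph that has few large eigenvalues. We select that part by an extremal norm inequality. We then count eigenvalues by iterating hypercontractivity, a standard technique for Markov chains (Diaconis and Saloff-Coste, 1996).

## 8. Conclusion

With Gaussian data, a large dimension allows almost exponentially many tasks at any bag size. With bounded bags of fixed size $N\ge2$, the limit is quasi-polynomial. We located it up to a factor $\log\log d$ in $\log B$ for $N=2$.

For $N\ge3$, our results place the critical value of $\log B$ only between $\log^2d/\log\log d$ and $\log^Nd$. We conjecture that the exponent $N$ is correct. It is also open whether an efficient estimator attains the guarantee of Theorem 2.

# Supplemental material

## A. Proofs for Section 3

### A.1 Proof of Theorem 1

**First step: moments.** For distinct $x,y\in\mathbb F_q^n$,
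$$\mathbb P(x\in H)=\frac1q,\qquad\mathbb P(x,y\in H)=\frac1q\cdot\frac{q^{n-1}-1}{q^n-1}=\frac{d-q}{q^2(d-1)}.$$
Also $\mathbb E\gamma=1$ and $\mathbb E\gamma^2=(d-1)/(d-q)$. Hence
$$\mathbb EX=\theta_f,\qquad\mathbb E[X(x)X(y)]=\theta_f(x)\theta_f(y),\qquad\mathbb EX(x)^2=q\,\mathbb E\gamma^2=\sigma^2+1.$$
Since $d\ge q^2$, we have $1\le\sigma^2\le q$. Finally, $\gamma^2\le2\mathbb E\gamma^2$ gives $\|X\|^2=\gamma^2qd\le2(\sigma^2+1)d\le4\sigma^2d$.

**Second step: Bayes risk.** Let $F$ be uniform on $\mathcal F$. Generate a bag from $P_F$ using independent pairs $(H_i,\gamma_i)_{i\le N}$, and write $H_i=\{\lambda_i=0\}$ with $\lambda_i$ affine. Let $\hat\theta$ be any function of this bag and of further variables that are independent of $(F,(H_i,\gamma_i)_i)$. We claim that
$$\mathbb E\|\hat\theta-\theta_F\|^2\ge d(1-1/q)^N. \tag{6}$$

Let $U$ be uniform on $\mathbb F_q$ and independent of everything else, and put
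$$F'=F+U\lambda_1\cdots\lambda_N.$$
The product belongs to $\mathcal F$. So $F'$ is uniform on $\mathcal F$ and independent of the pairs $(H_i,\gamma_i)$ and of the further variables. It agrees with $F$ on every $H_i$, so it generates the same bag. Therefore $\mathbb E\|\hat\theta-\theta_F\|^2=\mathbb E\|\hat\theta-\theta_{F'}\|^2$.

Condition on everything except $U$. This fixes $\hat\theta$. If $x\notin\bigcup_iH_i$, then $F'(x)$ is uniform on $\mathbb F_q$, so $\theta_{F'}(x)$ is a fair sign. Such a coordinate contributes at least 1 to the conditional risk. Each $x$ lies outside the union with probability $(1-1/q)^N$, which proves (6).

Since $\sigma^2d/N\le qd/N$, the relative Bayes risk is at least $\rho$.

**Third step: conclusion.** For (i), list each $P_f$ at least $\lfloor(B-1)/J\rfloor$ times among tasks $2,\dots,B$. Counting the target, at least $B/J$ tasks then have law $\mathbb P_1$. The lower bound is (6).

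For (ii), pooling a group of $g$ identical tasks gives each of them relative risk $1/g$. There are at most $J$ groups, so the average is at most $J/B$. For the lower bound, draw the $B$ polynomials independently and uniformly, and apply (6) to each task.

Finally, $(1-1/q)^q\ge1/4$. With $x=N/q\in[1/2,1]$ this gives $\rho\ge x4^{-x}\ge1/4$, because $x4^{-x}$ is log-concave and equals $1/4$ at both endpoints. ∎

After rescaling, the tasks belong to $\mathcal P(d',B)$ for every $d'\le q^n$. Thus
$$\mathcal E_N(d',B)\ge\rho-J/B\qquad\text{for all }d'\le q^n. \tag{7}$$

### A.2 Proof of Corollary 1

For (i), choose a power of two $q\ge2$ in $[N,2N]$, and let $n=\lceil\log_qd\rceil$. Since $q^2\le d$, we have $n\ge2$ and $(n+1)\log_2q\le2\log_2d$. Hence
$$\log_2J\le(n+1)^N\log_2q\le(2\log_2d)^N.$$
So $J/B\le1/32$, and (7) applies.

For (ii) and (iii), let $N=q\to\infty$ through powers of two. Take $2\le n\le N$, $d=N^n$ and $B=J^2$. Then $\rho-J/B\ge1/5$, and
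$$\log B=2\binom{n+N}{n}\log N\le2\,(2eN/n)^n\log N.$$
For (ii), take $n=N$. Then $\log B\le2(2e)^N\log N=d^{o(1)}$ and $N\ge\log d/\log\log d$. For (iii), take $n=\lfloor\log\log N\rfloor$. Then $\log B/d\le2(2e/n)^n\log N\to0$ and $N=d^{1/n}\ge d^{1/\log\log d}$. ∎

## B. Proofs for Section 4

### B.1 A decorrelation lemma

**Lemma 1.** *Let $W$ and $Z$ be discrete random variables, where $W$ takes at most $B$ values. Let $v,\xi_1,\xi_2$ be random vectors with $\|v\|\le1$ and $\|\xi_1\|,\|\xi_2\|\le2$. Suppose that $v$ is a function of $W$, that $\xi_1$ is a function of $Z$, and that for every unit vector $a$,*
$$\mathbb E[\langle a,\xi_2\rangle^2\mid Z]\le\delta,\qquad\mathbb E[\langle a,\xi_2-\xi_1\rangle^2\mid W]\le2\delta. \tag{8}$$
*Then, for every $\alpha\in(0,1)$ and every integer $m\ge1$,*
$$\mathbb E\langle v,\xi_2\rangle\le8\big(\delta B^{\alpha+(1-\alpha)^m}\big)^{1/(4m+4)}.$$

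*Proof.* Write $\mathbb E\langle v,\xi_2\rangle=8\kappa$. We may assume $\kappa>0$, and clearly $\kappa\le1/4$. Since $\langle v,\xi_2\rangle\le2$, the event $G=\{\langle v,\xi_2\rangle\ge4\kappa\}$ has probability at least $2\kappa$.

**First step: a change of measure.** Let $\pi_w=\mathbb P(W=w)$, discarding values of probability zero, and let $p=2/(1+\alpha)$. For real functions $f$ of $w$, define
$$Tf=\mathbb E[f(W)\mathbf 1_G\mid Z],\qquad|f|_p=\Big(\sum_w|\sqrt{\pi_w}\,f(w)|^p\Big)^{1/p}.$$
Then $\|f(W)\|_{L^2}\le|f|_p\le B^{\alpha/2}\|f(W)\|_{L^2}$. Put $\Lambda=\max\{\|Tf\|_{L^2}:|f|_p=1\}$. Testing with a constant function gives
$$\Lambda\ge\mathbb P(G)B^{-\alpha/2}\ge2\kappa B^{-\alpha/2}. \tag{9}$$
Since $|Tf|\le T|f|$, there is a maximiser $f\ge0$. Fix it, put $g(Z)=Tf/\Lambda$, and define
$$dQ=\Lambda^{-1}f(W)g(Z)\mathbf 1_G\,d\mathbb P.$$
The law of $Z$ under $Q$ has density $g^2$ with respect to its law under $\mathbb P$. As $\mathbb Eg^2=1$, $Q$ is a probability measure. Also $\mathbb Ef^2\le1$, so the Cauchy–Schwarz inequality gives, for any random variable $A$,
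$$\mathbb E_Q|A|\le\Lambda^{-1}\min\big\{\|f(W)A\|_{L^2(\mathbb P)},\ \|g(Z)A\|_{L^2(\mathbb P)}\big\}. \tag{10}$$

**Second step: hypercontractivity.** Let $Kh=\mathbb E_Q[h(W)\mid Z]$, which equals $T(fh)/(\Lambda g)$ on $\{g>0\}$. The numbers $\nu_w=(\sqrt{\pi_w}f(w))^p$ sum to one. By the definition of $\Lambda$,
$$\|Kh\|_{L^2(Q)}\le\Lambda^{-1}\|T(fh)\|_{L^2(\mathbb P)}\le|fh|_p=\|h\|_{L^p(\nu)}. \tag{11}$$
In particular, $\mathbb E_Qh(W)\le\|h\|_{L^p(\nu)}$ for all $h$, with equality at $h=1$. The two sides therefore have the same gradient at $h=1$. This shows that $\nu$ is the law of $W$ under $Q$. From now on, functions of $w$ are restricted to the support of $\nu$, and $\|\cdot\|_r$ is the norm of $L^r(\nu)$.

The operator $S=K^*K$, given by $Sh=\mathbb E_Q[Kh\mid W]$, is a positive semidefinite Markov operator on $L^2(\nu)$. The exponent conjugate to $p$ is $2/(1-\alpha)$. So the dual of (11) gives
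$$\|Sh\|_{2/(1-\alpha)}\le\|Kh\|_{L^2(Q)}\le\|h\|_2.$$
For $r\ge2$, Jensen's inequality gives $|Sh|^{r/2}\le S(|h|^{r/2})$. Applying the last display to $|h|^{r/2}$ yields $\|Sh\|_{r/(1-\alpha)}\le\|h\|_r$. By iteration,
$$\|S^mh\|_{r_m}\le\|h\|_2,\qquad r_m=2(1-\alpha)^{-m}. \tag{12}$$

**Third step: counting large eigenvalues.** Let $\varphi_1,\dots,\varphi_D$ be an orthonormal eigenbasis for the eigenvalues of $S$ that are at least $\kappa^2$. Constants have eigenvalue 1, so $D\ge1$. A unit vector $h$ in the span of the $\varphi_i$ equals $S^mh'$ for some $h'$ with $\|h'\|_2\le\kappa^{-2m}$. By (12),
$$\nu_w^{1/r_m}|h(w)|\le\kappa^{-2m}.$$
Maximising over $h$ gives $\sum_i\varphi_i(w)^2\le\kappa^{-4m}\nu_w^{-2/r_m}$. Sum this against $\nu$ and use concavity:
$$D\le\kappa^{-4m}\sum_w\nu_w^{1-2/r_m}\le\kappa^{-4m}B^{(1-\alpha)^m}. \tag{13}$$

**Fourth step: conclusion.** Let $\Pi$ be the orthogonal projection onto the span of the $D$ deterministic vectors $\mathbb E_Q[\varphi_i(W)v]$. Put $v^\perp=v-\Pi v$. Every coordinate of $v^\perp$, viewed as a function of $w$, is orthogonal to all the $\varphi_i$. Since $\|Kh\|_{L^2(Q)}^2=\langle h,Sh\rangle$, summing over coordinates gives
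$$\mathbb E_Q\big\|\mathbb E_Q[v^\perp\mid Z]\big\|^2\le\kappa^2. \tag{14}$$
The measure $Q$ is concentrated on $G$, so
$$4\kappa\le\mathbb E_Q\langle v,\xi_2\rangle=\mathbb E_Q\langle v,\Pi\xi_2\rangle+\mathbb E_Q\langle v^\perp,\xi_2-\xi_1\rangle+\mathbb E_Q\langle v^\perp,\xi_1\rangle.$$
We bound the three terms in turn.

- The first is at most $\Lambda^{-1}\sqrt{D\delta}$, by (10) with weight $g$ and the first part of (8).
- The second is at most $\Lambda^{-1}\sqrt{2\delta}$, by (10) with weight $f$ and the second part of (8), since $v^\perp$ is a function of $W$.
- The third is at most $2\kappa$, by (14), since $\xi_1$ is a function of $Z$.

Together with (9), this gives $4\kappa^2\le(1+\sqrt2)\sqrt{D\delta B^\alpha}$, and hence $\kappa^4\le D\delta B^\alpha$. Substituting (13) proves the lemma. ∎

### B.2 Proof of Theorem 2

**First step: discretisation.** Let $\eta=d^{-1/2}$. Fix a measurable map from the unit ball to a countable subset $\mathcal N$ of the ball that moves every point by at most $\eta$. Apply it to the target observations and to $Y_2,\dots,Y_B$.

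The target mean moves by at most $\eta$. Standard deviations in unit directions increase by at most $\eta$, so the new target covariance has operator norm at most $\delta=4/d$. For every $\omega$, the loss $\|\hat\mu_\omega-\mu_1\|^2$ changes by at most $8\eta$. It therefore suffices to treat the rounded problem, at an additional cost of $16\eta$.

Condition on the rounded values $y_2,\dots,y_B$, which are independent of the target bag. Write $X=(X_1,\dots,X_N)$ for the rounded target bag and $\bar X$ for its mean. For a law $P$ on $\mathcal N$ with mean $\mu$ and covariance norm at most $\delta$, put
$$L_P(\omega)=\Big\|\omega_1\bar X+\sum_{k\ge2}\omega_ky_k-\mu\Big\|^2.$$
Let $\omega(P)$ minimise $\mathbb E_PL_P(\omega)$ over $\mathcal S_B$. The regret of a rule $w:\mathcal N^N\to\mathcal S_B$ is $\mathbb E_P[L_P(w(X))-L_P(\omega(P))]$.

**Second step: reduction to a prior.** The rules form a convex, compact, metrisable set in the product topology. The regret is bounded and convex in $w$, and it is continuous in $w$ by dominated convergence. Its average under a finitely supported prior on $P$ is affine in the prior and continuous in total variation.

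Sion's theorem (1958) allows minimum and supremum to be exchanged for a separately continuous convex–concave function on convex sets, when the minimisation is over a compact set. It thus suffices to exhibit, for each finitely supported prior, a rule with small average regret.

Draw $P$ from the prior and $X$ from $P^{\otimes N}$. Draw $P'$ from the posterior given $X$, conditionally independently of $P$. Then $(P',X)$ has the same law as $(P,X)$. Let $\mu'$ be the mean of $P'$ and put $\omega'=\omega(P')$. We use the rule
$$w(X)=\mathbb E[\omega'\mid X]=\mathbb E[\omega'\mid X,P].$$
By Jensen's inequality and $\mathbb E\|\mu\|^2=\mathbb E\|\mu'\|^2$, its average regret is at most
$$\mathbb E[L_P(\omega')-L_{P'}(\omega')]=2\,\mathbb E\big[\omega_1'\langle\bar X,\mu'-\mu\rangle\big]+2\,\mathbb E\Big\langle\sum_{k\ge2}\omega_k'y_k,\ \mu'-\mu\Big\rangle. \tag{15}$$

**Third step: the two terms.** We have
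$$\langle\bar X,\mu\rangle-\langle X_1,X_2\rangle=\langle\bar X-X_1,\mu\rangle-\langle X_1,X_2-\mu\rangle.$$
Each term on the right has second moment at most $\delta$. The same holds with $\mu'$ in place of $\mu$. Hence $\mathbb E|\langle\bar X,\mu'-\mu\rangle|\le4\sqrt\delta$, and the first term of (15) is at most $8\sqrt\delta=16\eta$.

For the second term, draw $W\in\{1,\dots,B\}$ with conditional law $\omega'$ given $(P,X,P')$. Put $v=y_W$ if $W\ge2$ and $v=0$ otherwise. Let $\xi_i=X_i-\mu$ and $Z=(P,X_1)$.

Given $(P',W)$, the sample $X$ is i.i.d. with law $P'$. So $\mathbb E\langle v,\mu'\rangle=\mathbb E\langle v,X_2\rangle$, and the second term of (15) equals $2\,\mathbb E\langle v,\xi_2\rangle$. The same fact gives the second part of (8), because $\xi_2-\xi_1=X_2-X_1$. The first part of (8) holds because $X_2$ has law $P$ given $Z$.

Apply Lemma 1 with $\alpha=1/(4t)$ and $m=\lceil4t\log4t\rceil\ge6$. Then $(1-\alpha)^m\le\alpha$, so $\delta B^{\alpha+(1-\alpha)^m}\le4/\sqrt d$. Also $8m+8\le44\,t\log4t$. The total excess risk is at most
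$$32\eta+16\cdot4^{1/28}\,d^{-1/(8m+8)}\le50\,d^{-1/(44\,t\log4t)}.\qquad∎$$

### B.3 Proof of Corollary 2

On $\mathcal P(d,B)$ we have $\|\Sigma_1\|_\infty\le1/d$ and $s_1^2\ge1/(4N)$. Theorem 2 gives
$$\mathcal E_N(d,B)\le200N\,d^{-1/(44\,t\log4t)},\qquad t=\max(1,\log B/\log d).$$
If $\log B=o(\log^2d/\log\log d)$, then $t\log4t=o(\log d)$, and this bound tends to zero. Moreover, $\mathcal E_N\ge0$, because the class contains families in which $\mathbb P_2$ is a point mass at $\mu_1$.

For the lower bound, let $n=\lfloor t/6\rfloor$, so that $\max(2,t/12)\le n\le\log_2d$. Let $q=2^{\lceil(\log_2d)/n\rceil}$. Then $d\le q^n\le d^2$ and $q\le2d^{12/t}$. With $N=2$,
$$J^2=q^{(n+1)(n+2)}\le q^{3n^2}\le d^{6n}\le B.$$
Thus $J/B\le1/J\le q^{-6}\le1/(32q)$. As $\rho\ge1/(2q)$, inequality (7) gives $\mathcal E_2(d,B)\ge15/(32q)\ge d^{-12/t}/5$. ∎

## C. Proofs for Section 5

### C.1 Proof of Theorem 3

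Write $s=s_1$. If $N\le\log B$, then $b\beta=NB^{1/N}\le2\ell_N(B)$. Otherwise $\beta\le e$ and $b\le5\log B\le5\ell_N(B)$. It therefore suffices to bound the excess risk by $C\varepsilon\operatorname{pen}(\omega)$. This is immediate when $\varepsilon>1/2$, so assume $\varepsilon\le1/2$.

**First step: a sufficient condition.** Let $D_k=\|Y_k-\mu_1\|^2$ and $L(\omega)=\|\hat\mu_\omega-\mu_1\|^2$. The identity $\sum_k\omega_kD_k=L(\omega)+\sum_k\omega_k\|Y_k-\hat\mu_\omega\|^2$ gives
$$\hat F(\omega)=(1-\varepsilon)L(\omega)+\sum_k\omega_k\big(\hat D_k-(1-\varepsilon)D_k\big).$$
Suppose that, for some random $\Delta\ge0$ with $\mathbb E\Delta\le C\varepsilon s^2$ and for all $k$,
$$\hat D_k\ge(1-\varepsilon)D_k-\Delta,\qquad\mathbb E\hat D_k\le(1+\varepsilon)\mathbb ED_k+C\varepsilon s^2. \tag{16}$$
Then $(1-\varepsilon)L(\hat\omega)\le\hat F(\omega)+\Delta$ for every $\omega$. Taking expectations and using $\sum_k\omega_k\mathbb ED_k\le\operatorname{pen}(\omega)$ proves the theorem. It remains to check (16).

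For $k=1$,
$$U:=D_1-\hat D_1=\frac1{N(N-1)}\sum_{i\ne j}\langle X_i^{(1)}-\mu_1,X_j^{(1)}-\mu_1\rangle.$$
Since $\operatorname{tr}\Sigma_1^2\le N^2s^4/d$, we have $\mathbb EU=0$ and $\mathbb EU^2\le4s^4/d\le4\varepsilon^2s^4$.

**Second step: the block statistics.** Condition on $Y_2,\dots,Y_B$, and write $Y_k-\mu_1=\sqrt{D_k}\,a_k$ with $\|a_k\|=1$. Put $\zeta_j=\bar X_j-\mu_1$. Then
$$\hat D_{k,j}=D_k-2\sqrt{D_k}\,\langle a_k,\zeta_j\rangle+e_j,$$
where
$$e_j=\langle\zeta_j,A_j+A_j'-2\mu_1\rangle-\langle A_j-\mu_1,A_j'-\mu_1\rangle.$$
Each block has at least $N/(2b)$ points. The means $A_j$ and $A_j'$ each use at least $\lfloor N/3\rfloor\ge N/5$ points. By independence,
$$\mathbb E\langle a_k,\zeta_j\rangle^2\le v_0:=\frac{2bs^2}d,\qquad\mathbb Ee_j^2\le\frac{(20b+25)s^4}d\le\frac{30bs^4}d.$$
Put $e_*=(\sum_je_j^2/r)^{1/2}$. Since $b/r\le4\beta$, we have $\mathbb Ee_*^2\le120\varepsilon^2s^4$. Note also that $\beta v_0=2\varepsilon^2s^2$.

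The $r$-th largest of any real numbers $x_j$ is at most $(\sum_jx_j^2/r)^{1/2}$. Hence
$$\hat D_k\le(1+\varepsilon)D_k+\frac1{\varepsilon r}\sum_j\langle a_k,\zeta_j\rangle^2+e_*.$$
Taking expectations gives the second part of (16).

**Third step: a uniform lower bound.** Let $m=b-2r+2$. Then $b\ge m>b(1-1/(2\beta))\ge b/2$. Consequently $m\ge2$, $\binom bm\le4^m$ and $B^{1/m}\le\beta^{1+1/\beta}\le2\beta$.

For each $k\ge2$, take the positive part of the $m$-th largest of $(\langle a_k,\zeta_j\rangle)_j$. Let $\Gamma$ be the maximum of these numbers over $k$. Chebyshev's inequality and the independence of the blocks give
$$\mathbb P(\Gamma^2>x)\le B\,(4v_0/x)^m.$$
Integrating, $\mathbb E\Gamma^2\le8v_0B^{1/m}\le32\varepsilon^2s^2$.

For each $k$, at least $2r-1$ indices $j$ satisfy $\langle a_k,\zeta_j\rangle\le\Gamma$. At most $r-1$ indices satisfy $|e_j|>e_*$. At least $r$ indices remain, so
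$$\hat D_k\ge D_k-2\sqrt{D_k}\,\Gamma-e_*\ge(1-\varepsilon)D_k-\Gamma^2/\varepsilon-e_*.$$
Thus (16) holds with $\Delta=\Gamma^2/\varepsilon+e_*+|U|$. ∎

### C.2 Proof of Remark 1

Use (5) with $\varepsilon=\sqrt{\log B/d}$ and $\hat D_k=\|Y_k-Y_1\|^2-\hat D_1$ for $k\ge2$. If $N=1$, take $\hat D_1=s^2$. In both cases $U=D_1-\hat D_1$ satisfies $\mathbb EU^2\le4s^4/d$.

Put $\Gamma=\max_{k\ge2}|\langle a_k,Y_1-\mu_1\rangle|$. Then $|\hat D_k-D_k|\le\varepsilon D_k+\Gamma^2/\varepsilon+|U|$ for all $k$. The Gaussian maximal inequality gives $\mathbb E\Gamma^2\le C\varepsilon^2s^2$, and (16) follows. ∎

### C.3 Proof of Theorem 4

**First step: parameters.** Put $m=\lfloor B/2\rfloor\ge2N$ and $K=m/\sqrt d$. Then $K\ge3$ and $K\ge B/(3\sqrt d)$. Let
$$p_0=K^{-1/N},\qquad h=\lfloor(1-p_0)m\rfloor,\qquad p=1-h/m.$$
Since $1-p_0\ge1/(2N)$, we have $h\ge1$ and $1-p\ge(1-p_0)/2$. Since $p_0\ge1/m$, we also have $p_0\le p\le2p_0$. Define
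$$\sigma^2=\frac p{1-p}\cdot\frac m{m-1},\qquad s^2=\frac{\sigma^2d}N.$$
These bounds give
$$d/\ell_N(K)\le s^2\le8d/\ell_N(K). \tag{17}$$
As $1\le\log K\le\ell_N(K)\le K\le d$, it follows that $1\le s\le3\sqrt d$. Put $M=\lfloor s\rfloor$. Then $m+M\le7B/8\le B-1$.

**Second step: the tasks.** Let $I$ be an $M$-element subset of $\{1,\dots,m+M\}$. To draw a target observation, choose a uniformly random $h$-element subset $E$ of the complement of $I$, and form
$$\mathbf 1-\frac mh\mathbf 1_E\in\mathbb R^{m+M}.$$
Append $d-m+1$ independent coordinates, each uniform on $\{-\sigma,\sigma\}$.

The mean is $\mathbf 1_I$. The $m$ coordinates in the complement of $I$ are exchangeable, sum to zero and have variance $p/(1-p)$. So $\Sigma_1$ is $\sigma^2$ times an orthogonal projection of rank $d$. This gives $d_1^{\mathrm e}=d$ and $s_1=s$. Every observation has squared norm $M+\sigma^2d\le2\operatorname{tr}\Sigma_1$.

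Let $m+M$ of the other tasks be the point masses at $Me_j$, $j\le m+M$, where $e_j$ is the $j$-th basis vector. Let the remaining tasks be point masses at 0. Since $M^2\le\operatorname{tr}\Sigma_1$, the family belongs to $\mathcal P(d,B)$ after rescaling. Uniform weights on the tasks indexed by $I$ have risk 0 and penalty $s^2+M^2-M\le2s^2$.

**Third step: Bayes risk.** Let $I$ be uniform. Let $M+Z$ be the number of indices that belong to none of the $N$ observed sets $E$. Given the data, $I$ is a uniform $M$-element subset of these indices. The Bayes risk is therefore $\mathbb E[MZ/(M+Z)]$.

We have $z:=\mathbb EZ=mp^N\ge m/K=\sqrt d\ge\max(1,M/3)$. Two given indices outside $I$ are both missed by $E$ with probability at most $p^2$, so $\mathbb EZ^2\le z^2+z$. By the Cauchy–Schwarz inequality,
$$\mathbb E\frac Z{M+Z}\ge\frac{z^2}{\mathbb E[Z(M+Z)]}\ge\frac z{M+z+1}\ge\frac15.$$
The relative Bayes risk is thus at least $M/(5s^2)\ge1/(10s)$. Inequality (17) and the monotonicity of $x\mapsto\ell_N(x)$ complete the proof. ∎

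## D. Proof for Section 6

### D.1 Proof of Corollary 3

A feature map of norm one for the Gaussian kernel is
$$\Phi(z)=e^{-\|z\|^2/(2h^2)}\bigoplus_{j\ge0}\frac{(z/h)^{\otimes j}}{\sqrt{j!}}.$$
Under $\tilde P_f$, an observation has norm $h$ and mean $\theta_f/q$. The component of degree one of the mean embedding is therefore $\theta_f/\sqrt{eqd}$.

Projecting an estimator onto this component cannot increase its loss. A bag from $\tilde P_f$ is obtained from a bag from $P_f$ by taking coordinatewise signs, since $\gamma>0$. So (6) bounds the Bayes risk from below by $(1-1/q)^N/(eq)$. As $s_k^2\le1/N$, the relative Bayes risk is at least $\rho/e$.

It remains to compute the spectrum. There are $m=q(d-1)/(q-1)$ affine hyperplanes, forming $m/q$ parallel classes. Under $\tilde P_f$, the kernel between two observations equals $1$ for identical hyperplanes, $e^{-1}$ for distinct parallel ones, and $e^{1/q-1}$ otherwise. The Gram matrix thus does not depend on $f$, and equals
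$$(1-e^{-1})I_m-(e^{1/q-1}-e^{-1})A+e^{1/q-1}\mathbf 1\mathbf 1^\top,$$
where $A$ is block diagonal, with one all-ones block for each parallel class.

The nonzero eigenvalues of the covariance are those of the centred Gram matrix divided by $m$. The largest is $(1-e^{-1})/m$. Its eigenvectors are the vectors that sum to zero on every class, so its multiplicity is $m-m/q=d-1$. Hence $d_k^{\mathrm e}\ge d-1$ and
$$\operatorname{tr}\Sigma_k\ge(1-e^{-1})(1-1/q)>1/4.$$
The third step of the proof of Theorem 1 now applies unchanged. ∎
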